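# The Exact Price of Domain Cutoffs in Confined Agreement-Based Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wagner, Jaber and Samanta verify agreement-based systems by shrinking each infinite data domain to $\rho+\lambda$ values, where $\rho$ counts globally known values and $\lambda$ counts the local values of one process. Their reduction keeps the number of processes fixed. We show that when local values can be passed by anonymous rendezvous, a finite domain must be paid for in processes, and we determine the price.

We consider *confined* systems, in which only boundedly many of the values alive at any time ever take part in global coordination. For these systems, $\rho_j+\lambda_j$ values in each domain $j$ preserve parameterized safety. With single-value messages, the smallest unsafe instance grows by a worst-case factor of exactly $\operatorname{lcm}(\lambda_1,\dots,\lambda_r)$. For $k$ local variables this reaches $e^{(1+o(1))\sqrt{k\ln k}}$, yet one more value per domain lowers it to at most $k^2$. We give the exact factor for all domain sizes. If messages may carry and match pairs, then for one domain of any finite size $d\ge\rho+\lambda$, with $\lambda\ge2$, the factor is at least $\lambda(\lambda-1)$. Equality holds if and only if a projective plane of order $\lambda$ exists.

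## 1 Introduction

Services built on agreement protocols are unbounded both in their number of processes and in their data. Wagner, Jaber and Samanta [1] verify such systems, modeled in the language Mercury [3], in two steps. A *domain cutoff* replaces each infinite domain by $\rho+\lambda$ values, and a *process cutoff* then bounds the number of processes. The first step rests on component-wise permutations: each process renames its local values separately, so that all processes can reuse the same $\lambda$ names. The number of processes does not change, which makes the two steps independent.

We ask how far this independence extends. It ends when processes pass local values to one another, because sender and receiver must then agree on a name. For a class of systems that we call confined, the cutoff $\rho+\lambda$ survives, but errors may move to larger instances. The *price* of a domain size is the worst-case factor by which the smallest unsafe instance grows. A lower bound on the price constrains every process cutoff applied after the domain reduction.

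Our results rest on two ideas.

***Replication.*** We replace a process by several copies, each renaming its data differently. If the renamings are balanced, every copy of a sender finds a copy of the receiver that expects its message.

***Forced Balance.*** Conversely, we construct programs in which every error execution over a small domain contains a balanced family of renamings. The price thus becomes the size of a combinatorial design.

We make the following contributions for confined systems.

1. **Domain cutoffs by replication (Sec. 4).** Every balanced array with $\tau$ rows gives a domain reduction of price at most $\tau$.
2. **The exact price for single-value payloads (Secs. 5 and 6.1).** For the payloads of [1], we give a formula for all domain sizes. The price is a least common multiple at the smallest sound domains, and no finite domains bring it below $\max_j\lambda_j$.
3. **The price for tuple payloads with matching (Sec. 6.2).** At the smallest sound domains, the price is exactly the least size of a $p$-wise uniform family of permutations, where $p$ is the payload length. Determining it includes the existence problems for projective planes and Hadamard matrices.

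We work in a core of Mercury that has all four coordination primitives, a stateless environment and no process identifiers. Confinement asks more of the global values than the region bound of [1] does, so our upper bounds do not cover every system with a bounded region. References to statements of [1] are to the May 2022 preprint. We make no claim about the hypotheses of its journal version [2].

## 2 Illustrative Overview

***Audit.*** In the program of Fig. 1, two holders each read two values, and a tester compares all six pairs. The loops are unrolled, so each $(K,u)$ is a separate rendezvous event.

```
process Audit
variables x, y                      // one scalarset domain

choose a role:
  Left:    input x; input y         // the values named a and b
           for each pair K of {a,b,c,d}:
             if a in K: send (K,a)[x]
             if b in K: send (K,b)[y]
  Right:   the same, for c and d
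  Tester:  for each pair K = {u,v} with u < v:
             x := recv (K,u); y := recv (K,v)
             continue only if x != y

finally, receive the environment broadcast done;
a Tester then enters Error
```

**Fig. 1.** The Audit process. The safety property is that `Error` is unreachable.

With four values and one process in each role, `Error` is reachable.

***A Smaller Domain Hides the Error.*** The broadcast `done` requires every process to have finished. Each rendezvous event is then executed once by every tester and once by every holder of the sending role, so the three roles are equally populated. With fewer than six processes there is one process per role, and the four values must be distinct. Hence Audit is safe with three values and at most five processes.

The region conditions (i)–(iv) in Sec. 5.1 of [1] do not mention rendezvous. Audit meets them with a region that holds only the default value, which gives a cutoff of $1+2=3$. So Theorem 1 of [1], which preserves safety for each fixed number of processes, needs a further restriction on rendezvous.

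***More Processes Restore It.*** Take two processes per role and the domain $\{0,1\}$. In each holder role, one process reads $(0,1)$ and the other reads $(1,0)$. Every name is now offered once as $0$ and once as $1$. For a pair $\{u,v\}$, the first tester takes $0$ for $u$ and $1$ for $v$, and the second takes the remaining two offers. Both reach `Error`.

The factor two is the worst possible for two local variables of one domain. The rest of the paper finds this factor in general.

## 3 Problem Definition

### 3.1 Core Mercury Systems

***Processes.*** There are $r$ scalarset domains, called *sorts*. A program $P$ has finitely many locations, one of them initial, and finitely many sorted variables and handlers. For $d=(d_1,\dots,d_r)$, sort $j$ has $d_j$ values, and different sorts have disjoint values. Vectors are compared componentwise, and $d=\infty$ means that all sorts are infinite. Variables initially hold a default $\bot$, which is not counted as a value.

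***Handlers.*** A handler has a source location, a target location, an action, a guard and an update. The guard is a Boolean combination of equalities between variables of the same sort. The update assigns to each variable, in parallel, a variable, a field of the incoming payload, or $\bot$.

A payload is a tuple of sorted fields, which a sender fills from its variables before its update. A receiver may *match* a field against a variable that it leaves unchanged. The handler is then enabled only if the two are equal. A field is *used* by a receiver if it is stored or matched. Thus a receiver holds the content of every used field after the step.

The *arity* of $P$ is the largest number of fields in a rendezvous payload. The language of [1] has arity one and no matching.

***Global Semantics.*** The system $\mathcal M_d(n)$ runs $n$ copies of $P$ and has five kinds of steps. Processes not involved in a step stay unchanged.

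1. *Local.* One process moves internally or inputs arbitrary values from the environment.
2. *Rendezvous.* One process sends an event with a payload, and any one other process receives it.
3. *Broadcast.* One process, or the environment, sends an event, and all other processes must receive it. The environment may send arbitrary values.
4. *Consensus.* The participants are the processes in a set of locations declared for the event. They all receive the same payload, each field of which is the content of the proposal variable of some participant.
5. *Partition.* The participants are determined in the same way. If there are $s$ of them and the event has cardinality $w$, then $\min(w,s)$ take a winning handler and the others take a losing handler.

***Specifications.*** A program comes with finitely many error patterns. A pattern requires some distinct processes to be at given locations, with their variables satisfying a Boolean combination of equalities. A location–variable pair mentioned by a pattern is *observed*. A system is *unsafe* if some reachable state fits a pattern.

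Let $N_d(P)$ be the least $n$ for which $\mathcal M_d(n)$ is unsafe, or $\infty$ if there is none. When it is finite, every process cutoff for $\mathcal M_d$ is at least $N_d(P)$. An execution remains an execution when the domains are enlarged, so $N_\infty(P)\le N_d(P)$.

### 3.2 Confined Systems and the Price of a Cutoff

Fix a finite execution $q_0,\dots,q_T$, where step $t$ leads from $q_{t-1}$ to $q_t$.

***Pinned Processes.*** The *pinned* processes form the least set that contains every broadcast sender and partition winner of the execution and is closed under rendezvous partnership. The other processes are *free*.

***Public and Private Tokens.*** A *token* is a value together with a maximal interval of times during which it occurs in the global state. A value occurring in $q_{t-1}$ or $q_t$ determines a single token, so we may speak of the tokens carried by step $t$. A field whose value occurs in neither state comes from the environment and is used by nobody, and we disregard it.

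A token is *public* if it is ever carried by a broadcast, a consensus or a rendezvous between pinned processes, or if it ever occupies an observed pair. Otherwise it is *private*. A public token counts as public throughout its interval.

**Definition 1.** Let $\rho_j\ge0$ and $\lambda_j\ge1$. A program is *$(\rho,\lambda)$-confined* if, in every finite execution of every $\mathcal M_\infty(n)$, at every time and for every sort $j$:

- the global state contains at most $\rho_j$ public tokens of sort $j$, and
- each process holds at most $\lambda_j$ private tokens of sort $j$.

Free processes may copy, forward and compare private values without limit.

*Example 1.* The Consortium system of [1] never contains more than two non-default values, so it is $(2,2)$-confined.

For an example with unboundedly many live values, take a replicated register with $k$ variables and no broadcast or partition. Suppose that each consensus involves all processes, stores one decided value in a variable that nothing else writes, and clears the other variables. Suppose also that only this variable is observed. Between consensus steps, processes may input and exchange values freely. At any time only the last decision and the next one can be public, so the program is $(2,k)$-confined.

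**Definition 2.** The *price* of the finite domain sizes $d$ is
$$
\operatorname{price}_p(\rho,\lambda,d)=\sup_P\frac{N_d(P)}{N_\infty(P)},
$$
where $P$ ranges over the $(\rho,\lambda)$-confined programs of arity at most $p$ with $N_\infty(P)<\infty$.

If the price is finite, then for each program of the class, $\mathcal M_d(n)$ is safe for all $n$ if and only if $\mathcal M_\infty(n)$ is safe for all $n$.

## 4 Domain Cutoffs by Replication

***Balanced Arrays.*** A *$(\lambda,e)$-array* has at least one row and has $\lambda_j$ columns of each sort $j$. The entries of these columns come from a set of $e_j$ symbols, disjoint from the symbols of other sorts. The entries of each row are pairwise distinct.

The array is *$p$-balanced* if any two tuples of at most $p$ distinct columns, with the same sequence of sorts, show the same multiset of symbol tuples.

**Theorem 1.** *If there is a $p$-balanced $(\lambda,e)$-array with $\tau$ rows, then $\operatorname{price}_p(\rho,\lambda,\rho+e)\le\tau$.*

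Let $A$ be such an array. Let $P$ be $(\rho,\lambda)$-confined of arity at most $p$, and let $q_0,\dots,q_T$ be an error execution of $\mathcal M_\infty(n)$. We construct an error execution with at most $\tau n$ processes. Its values of sort $j$ are $\rho_j$ *colors* together with the $e_j$ symbols of $A$.

***Coloring Public Tokens.*** The public tokens of sort $j$ occupy intervals, at most $\rho_j$ of which contain any given time. Color them greedily in order of starting time. This gives a coloring $\kappa$ with $\rho_j$ colors in which tokens present at the same time have different colors.

***Placing Private Tokens.*** For each process $i$ and time $t$, choose an injective, sort-preserving map $\mathrm{col}_{i,t}$ from the private tokens of $q_t[i]$ to the columns of $A$. A token that $i$ holds at both times $t-1$ and $t$ keeps its column, and new tokens take the remaining columns. Confinement guarantees that there are enough columns. Different processes may place the same token in different columns.

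***Copies.*** A free process $i$ gets a copy $(i,a)$ for every row $a$. A pinned process gets only the copy $(i,1)$. For a token $v$ of $q_t[i]$, put
$$
f_{i,a,t}(v)=
\begin{cases}
\kappa(v)&\text{if $v$ is public},\\
A[a,\mathrm{col}_{i,t}(v)]&\text{if $v$ is private},
\end{cases}
$$
and let $f_{i,a,t}(\bot)=\bot$. Each $f_{i,a,t}$ is injective, and $f_{i,a,t-1}$ and $f_{i,a,t}$ agree wherever both are defined. Let $\bar q_t$ be the global state in which copy $(i,a)$ has local state $f_{i,a,t}(q_t[i])$.

**Lemma 1.** *For $1\le t\le T$, the state $\bar q_t$ is reachable from $\bar q_{t-1}$.*

*Proof sketch.* Every copy executes the handler of its original. Public payloads have the same color in all copies. For a rendezvous between free processes, balance gives a perfect matching between the copies of the sender and those of the receiver. The full proof is in App. A.

*Proof of Theorem 1.* The state $\bar q_0$ is initial, so $\bar q_T$ is reachable. The tokens inspected by the error pattern in $q_T$ are public and present at the same time. Hence $\kappa$ preserves their equalities and disequalities, and the first copies of the witnessing processes fit the same pattern in $\bar q_T$. ∎

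## 5 Forcing Replication

We now generalize Audit. Fix $\rho$, $\lambda$, $p$ and a vector $m\ge\lambda$.

***Frames and Faces.*** Take disjoint sets $V_j$ of $m_j$ *names*, one set for each sort. A *frame* is a set with exactly $\lambda_j$ names of each sort $j$. Fix a nonempty family $\mathcal K$ of frames. A *face* is a nonempty subset, of size at most $p$, of a frame in $\mathcal K$.

Choose sets $H_1,\dots,H_{n-1}$, each with at most $\lambda_j$ names of sort $j$. Assign to each face $I$ an index $h(I)$ with $I\subseteq H_{h(I)}$, in such a way that every index is used. Unless we say otherwise, the sets $H_h$ are the faces themselves.

The *script* lists the frames $K\in\mathcal K$ in a fixed order. For each frame it has one rendezvous event $(K,I)$ per face $I\subseteq K$.

***The Audit Program.*** A process has $\rho_j+\lambda_j$ variables of sort $j$ and behaves as follows.

1. The environment broadcasts $\rho_j$ values of each sort $j$, one at a time. Every process stores them permanently.
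2. The process chooses one of $n$ roles: tester, or holder $h$ for some $1\le h\le n-1$.
3. Holder $h$ inputs one value for each name in $H_h$. It then executes, in order, the events $(K,I)$ with $h(I)=h$, sending its values for $I$.
4. A tester receives all events of the script in order. Within a frame, it stores the field of a name on the name's first appearance and matches it on later appearances. At the end of each frame, it continues only if its variables of each sort are pairwise different.
5. The environment broadcasts `done`, which a process can receive only after finishing its role. A tester then enters `Error`.

The only error pattern is a process at `Error`. For $p=1$, no matching occurs.

The program has arity at most $p$ and is $(\rho,\lambda)$-confined. Indeed, no process is pinned, the public tokens are those broadcast in step 1, and only $\lambda_j$ variables of sort $j$ can hold other tokens.

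***Consistent Families.*** A *consistent family* with $\tau$ rows over $e$ symbols consists of one $(\lambda,e)$-array $A_K$ for each $K\in\mathcal K$. The arrays all have $\tau$ rows and use common symbol sets, and the columns of $A_K$ are indexed by $K$. For each face $I$, the rows of $A_K$ restricted to $I$ must form the same multiset for all $K\in\mathcal K$ containing $I$.

We denote this multiset by $w_I$ and the multiplicity of $u$ in it by $w_I(u)$. For a single name $v$ we write $w_v$.

**Lemma 2.** *The audit program has the following properties.*

1. *If $d\ge\rho+m$, then $\mathcal M_d(n)$ is unsafe.*
2. *If $d_j<\rho_j+\lambda_j$ for some $j$, then every $\mathcal M_d(N)$ is safe.*
3. *If $\mathcal M_d(N)$ is unsafe, then $N=\tau n$ for some integer $\tau\ge1$, and there is a consistent family with $\tau$ rows over $d-\rho$ symbols.*

*Proof.* For (1), give pairwise distinct values to the initial broadcasts and the names. Take one process per role and follow the script. For (2), no tester can pass a check.

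For (3), consider an error execution, and let $\tau\ge1$ be its number of testers. Every process has finished when `done` occurs. So each event $(K,I)$ has been received exactly once by each tester and sent exactly once by each process of role $h(I)$. Every role therefore has $\tau$ processes, and $N=\tau n$.

Let the rows of $A_K$ be the values that the $\tau$ testers hold for the names of $K$ at the end of that frame. By the checks, each row has distinct entries and avoids the $\rho_j$ distinct broadcast values of each sort $j$. The rows restricted to $I$ are the payloads of event $(K,I)$. As a multiset, these are the tuples that the processes of role $h(I)$ input for $I$, and this multiset does not depend on $K$. ∎

Consequently, if every consistent family over $d-\rho$ symbols has at least $\tau^*$ rows, then
$$
N_\infty(P)=n\qquad\text{and}\qquad N_d(P)\ge\tau^*n. \tag{1}
$$
All our lower bounds have this form. They do not depend on the final broadcast or, for $p=1$, on the copying of values.

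*Remark 1 (no final broadcast).* Remove `done`, repeat the script $L=\tau^*n$ times with new event names, and let a tester enter `Error` when it finishes. Holders input their values only once. Over infinite domains, $n$ processes still suffice.

Suppose that an error occurs in $\mathcal M_d(N)$ with $N<L$. Let $\tau_0$ be the number of testers, and let $\tau_l$ be the number that complete pass $l$. Then $N\ge\tau_0\ge\dots\ge\tau_L\ge1$, so $\tau_{l-1}=\tau_l=:\tau$ for some $l$.

Every event of pass $l$ is executed by exactly these $\tau$ testers, and hence by exactly $\tau$ holders. Within one holder role, the sets of processes that execute successive events are nested, so in this pass they are equal. As in Lemma 2, the pass yields a consistent family with $\tau$ rows. But $\tau n\le N<\tau^*n$, a contradiction.

For $\rho=0$, the lower bounds on the price therefore need only local steps and rendezvous, at the cost of a longer program.

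*Remark 2 (no copying).* For $p=1$, let a holder erase each value that it sends. Let the tester return each value after the check, by a separate event, and erase its own copy. In an error execution, each role executes each of its events $\tau$ times. The multiset of values of each name is thus conserved from event to event, and Lemma 2 still holds.

## 6 The Exact Price

### 6.1 Single-Value Payloads

Write $\Lambda=\max_j\lambda_j$.

**Theorem 2.** *For finite $d\ge\rho+\lambda$,*
$$
\operatorname{price}_1(\rho,\lambda,d)=\min\Bigl\{\tau\ge1:\ (d_j-\rho_j)\bigl\lfloor\tau/\lambda_j\bigr\rfloor\ge\tau\ \text{ for all } j\Bigr\},
$$
*where $\tau$ ranges over the integers. If $d_j<\rho_j+\lambda_j$ for some $j$, the price is infinite. In particular:*

1. *For $d=\rho+\lambda$, the price is $\operatorname{lcm}(\lambda_1,\dots,\lambda_r)$.*
2. *If $d_j\ge\rho_j+\lambda_j+1$ for all $j$, it is at most $\Lambda^2$.*
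3. *It is always at least $\Lambda$, and it equals $\Lambda$ if $d_j\ge\rho_j+2\lambda_j-1$ for all $j$.*

*Proof.* The infinite case follows from Lemma 2(1) and (2). Otherwise put $e=d-\rho$.

*Upper bound.* Let $\tau$ satisfy the displayed inequalities. Fix a sort $j$ and put $b=\lfloor\tau/\lambda_j\rfloor$, so $b\ge1$. For rows $0\le a<\tau$ and columns $0\le c<\lambda_j$ of this sort, define
$$
A[a,c]=\Bigl\lfloor\frac{(a+cb)\bmod\tau}{b}\Bigr\rfloor .
$$
The entries lie in $\{0,\dots,e_j-1\}$ because $e_jb\ge\tau$. For $c<c'$, the two residues in row $a$ differ in absolute value by $(c'-c)b$ or by $\tau-(c'-c)b$. Both numbers are at least $b$, so the two entries differ. All columns of the sort are cyclic shifts of one another. Placing the sorts side by side gives a 1-balanced array, and Theorem 1 applies.

*Lower bound.* Take the audit program with $m_j=e_j(\lambda_j-1)+1$ and all frames. Consider a consistent family with $\tau$ rows and a symbol $c$ of sort $j$. At most $\lambda_j-1$ names $v$ satisfy $w_v(c)>\tau/\lambda_j$. Otherwise $\lambda_j$ such names would lie in one frame, whose array would contain $c$ more than $\tau$ times, and hence twice in some row.

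There are $e_j$ symbols, so some name $v\in V_j$ has $w_v(c)\le\lfloor\tau/\lambda_j\rfloor$ for every $c$. Summing over $c$ gives $\tau\le e_j\lfloor\tau/\lambda_j\rfloor$. Now apply (1).

*Special cases.* Write $\tau=b_j\lambda_j+s_j$ with $0\le s_j<\lambda_j$. The condition for sort $j$ reads $(e_j-\lambda_j)b_j\ge s_j$.

- For $e_j=\lambda_j$, it says that $\lambda_j$ divides $\tau$.
- For $e_j>\lambda_j$ and $\tau=\Lambda^2$, it holds because $b_j\ge\lambda_j$.
- It fails when $\tau<\lambda_j$, and it holds when $\tau\ge\lambda_j$ and $e_j\ge2\lambda_j-1$. ∎

*Example 2.* Let $\lambda=(2,3,5,7)$. The price is $210$ at the cutoff $\rho+\lambda$. It is $15$ with one extra value per domain, and $7$ with two or more.

Small programs already attain the least common multiple. Let $g(k)$ be the largest least common multiple of positive integers with sum at most $k$. Landau [4] proved that $\ln g(k)\sim\sqrt{k\ln k}$.

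**Corollary 1.** *For every $k\ge1$ there is a vector $\lambda$ and a $(0,\lambda)$-confined program of arity one, with $\sum_j\lambda_j\le k$ variables and $O(k^2)$ locations, such that*
$$
N_d(P)=3\ \text{ whenever all } d_j>\lambda_j,\qquad N_\lambda(P)=3\,g(k).
$$
*No $(0,\lambda)$-confined program of arity one with $\sum_j\lambda_j\le k$ has a larger ratio $N_\lambda/N_\infty$.*

*Proof.* Choose $\lambda$ with sum at most $k$ and least common multiple $g(k)$. Put $\rho=0$ and $m_j=\lambda_j+1$. Use two holders, one for the first $\lambda_j$ names of every sort and one for the last names, so that $n=3$. Use $\Lambda+1$ frames, of which the $i$-th omits name number $\min(i,\lambda_j+1)$ from each $V_j$. The script has at most $(\Lambda+1)k$ events. Lemma 2 gives the first equation.

In a consistent family over $\lambda$ symbols, every row contains every symbol exactly once. So for each symbol $c$ of sort $j$ and each $v\in V_j$,
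$$
\sum_{v'\in V_j\setminus\{v\}}w_{v'}(c)=\tau .
$$
Comparing these equations shows that all $w_v(c)$ equal $\tau/\lambda_j$. Hence every $\lambda_j$ divides $\tau$, and $N_\lambda(P)\ge3g(k)$. Theorem 2(1) gives the reverse inequality and the last claim. ∎

With one domain, the trade-off can be all or nothing: saving a single value already costs the full price.

**Corollary 2.** *For all $\lambda\ge2$ and $n\ge3$ there is a $(0,\lambda)$-confined program of arity one, with one sort and $\lambda$ variables, such that*
$$
N_d(P)=\begin{cases}
n& d\ge\lambda(n-1),\\
\lambda n&\lambda\le d<\lambda(n-1),\\
\infty& d<\lambda .
\end{cases}
$$

*Proof.* Divide $m=\lambda(n-1)$ names equally among $n-1$ holders and use all frames. The first and last cases follow from Lemma 2. Theorem 2 gives the upper bound in the middle case.

For the lower bound, consider a consistent family over $d$ symbols with $\tau<\lambda$ rows. Suppose that a symbol $c$ has $\sum_vw_v(c)>\tau$. Then some set of at most $\tau+1\le\lambda$ names already has total multiplicity above $\tau$. These names lie in one frame, which is impossible. So every symbol has total multiplicity at most $\tau$. Summing over symbols gives $m\tau\le d\tau$, that is, $d\ge m$. ∎

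### 6.2 Tuple Payloads

In a $(\lambda,\lambda)$-array, each row consists of one permutation per sort. Call the array *$p$-wise uniform* if, on every set of at most $p$ columns, all injective sort-preserving assignments of symbols occur equally often. Let $U_p(\lambda)$ be the least number of rows of such an array. Listing all possible rows shows that it is finite.

For one sort, write $(\lambda)_p=\lambda(\lambda-1)\cdots(\lambda-p+1)$. A set of permutations is *sharply $p$-transitive* if, for any two $p$-tuples of distinct points, exactly one of its members maps the first to the second. Such a set on $\lambda$ points is the same as a $p$-wise uniform array with $(\lambda)_p$ rows.

**Theorem 3.**

1. *For all $\rho$, $\lambda$ and $p\ge1$, $\ \operatorname{price}_p(\rho,\lambda,\rho+\lambda)=U_p(\lambda)$.*
2. *Suppose there is one sort, $1\le p\le\lambda$, and $d\ge\rho+\lambda$ is finite. Then $\operatorname{price}_p(\rho,\lambda,d)\ge(\lambda)_p$, with equality if and only if there is a sharply $p$-transitive set of permutations of $\lambda$ points.*

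*Proof of (1).* A $p$-wise uniform array is $p$-balanced, so Theorem 1 gives the upper bound.

For the lower bound, take $m_j=\lambda_j+1$ and all frames. We show that every array of a consistent family over $\lambda$ symbols is $p$-wise uniform. Give the empty assignment multiplicity $w_\emptyset=\tau$.

Let $I$ be empty or a face, with $|I|<p$, and let $j$ be a sort with $s=|I\cap V_j|<\lambda_j$. Let $u$ be an injective sort-preserving assignment to $I$, and let $c$ be a symbol of sort $j$ that $u$ does not use. Put $R=V_j\setminus I$, so that $|R|=\lambda_j-s+1$.

For each $v\in R$, some frame contains $I\cup(R\setminus\{v\})$. Each row of its array that extends $u$ has $c$ in exactly one column of $R\setminus\{v\}$. Hence
$$
\sum_{v'\in R\setminus\{v\}}w_{I\cup\{v'\}}(u,c)=w_I(u)\qquad\text{for every }v\in R .
$$
The numbers $w_{I\cup\{v'\}}(u,c)$ therefore all equal $w_I(u)/(\lambda_j-s)$. By induction on $|I|$, the multiplicity $w_I(u)$ is the same for all injective sort-preserving $u$, for every face $I$. So $\tau\ge U_p(\lambda)$, and the bound follows from (1).

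*Proof of (2).* If a sharply $p$-transitive set exists, Theorem 1 bounds the price by $(\lambda)_p$. It remains to find an audit program for which a consistent family with $\tau\le(\lambda)_p$ rows must have $\tau=(\lambda)_p$ and must yield such a set.

Put $e=d-\rho$. There are finitely many multisets of at most $(\lambda)_p$ tuples of length $p$ over $e$ symbols. By Ramsey's theorem [5], we can choose $m$ so that every coloring of the $p$-subsets of $\{1,\dots,m\}$ by these multisets is constant on the $p$-subsets of some set of size $\lambda+p$. Use the names $1,\dots,m$ and all frames.

Consider a consistent family with $\tau\le(\lambda)_p$ rows. Color each $p$-set $I$ by $w_I$, reading its names in increasing order. Let $W$ be a set of size $\lambda+p$ on which the color is a constant $w$, and let $K$ consist of its first $\lambda$ names.

Any $I\subseteq K$ of size $s\le p$ extends to a $p$-subset of $W$ by adding larger names. So $w_I$ is the projection of $w$ to its first $s$ coordinates. Let $S_s$ be the support of this projection, with $|S_0|=1$.

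Let $s<p$ and $u\in S_s$. Then $u$ fills the first $s$ columns of some row of $A_K$. The other $\lambda-s$ entries of that row are distinct, and each extends $u$ to a member of $S_{s+1}$. Thus $|S_{s+1}|\ge(\lambda-s)|S_s|$, and
$$
(\lambda)_p\ge\tau\ge|S_p|\ge(\lambda)_p .
$$
Equality holds at every stage. In particular $|S_1|=\lambda$, so the rows of $A_K$ are permutations of the same $\lambda$ symbols. Any $p$ columns show $(\lambda)_p$ different tuples in $(\lambda)_p$ rows, so they show every tuple of distinct symbols exactly once. The rows form a sharply $p$-transitive set. ∎

**Corollary 3.** *For confined programs of arity at most two, with matching:*

1. *With one sort, $\lambda\ge2$ and any finite $d\ge\rho+\lambda$, the price is $\lambda(\lambda-1)$ if a projective plane of order $\lambda$ exists, and is larger otherwise.*
2. *With $r$ sorts, all $\lambda_j=2$ and $d=\rho+\lambda$, the price is $r+1$ if a Hadamard matrix of order $r+1$ exists, and is larger otherwise.*

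*Proof.* A sharply 2-transitive set of permutations of $\lambda\ge2$ points exists if and only if a projective plane of order $\lambda$ exists [6]. This gives (1).

For (2), encode each permutation of two symbols by a sign. A $(\lambda,\lambda)$-array with $\tau$ rows becomes $r$ vectors in $\{\pm1\}^\tau$. It is 2-wise uniform exactly when these vectors and the all-ones vector are pairwise orthogonal. This requires $\tau\ge r+1$, and equality gives a Hadamard matrix. Conversely, the rows of a Hadamard matrix can be multiplied by signs so that its first column is all ones. ∎

*Example 3.* Take one sort, $p=2$ and $\lambda=6$. The number $U_2(6)$ is a multiple of $30$. It is not $30$, since there is no projective plane of order six [7]. The group $\mathrm{PSL}_2(5)$ has order $60$ and acts 2-transitively on six points, so the price at $d=\rho+6$ is exactly $60$. With one more value it is at most $42$: evaluate the invertible affine maps of $\mathbb F_7$ at six points and apply Theorem 1.

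For one sort and $p\le\lambda$, Kuperberg, Lovett and Peled [8, Theorem 1.6] prove that $U_p(\lambda)\le(C\lambda)^{Cp}$ for an absolute constant $C$. For $p\ge2$ and domains larger than $\rho+\lambda$, we have no general formula for the price beyond Theorem 3(2).

## 7 Related Work

***Domain Cutoffs.*** Small-domain results go back to Wolper's data independence [9] and to the scalarsets and data saturation of Ip and Dill [10]. Marić, Sprenger and Basin [11] combine a zero-one principle with process cutoffs for consensus algorithms. The closest work is [1, 2], to which we owe the split into global and local values and the use of a separate permutation in each process. These data reductions keep the number of processes fixed. We know of no earlier bounds on how much that number must grow when the domains shrink.

***Replication and Process Cutoffs.*** Running several copies of an execution is standard for rendezvous systems since German and Sistla [12]. Connecting the copies crosswise is a covering construction in the sense of Angluin [13]. Our additions are the choice of renamings by a balanced array and the matching lower bounds. Horn and Sangnier [14] and Balasubramanian, Esparza and Raskin [15] study the population sizes at which all processes of a finite-state rendezvous protocol can finish. Divisibility constraints can be programmed directly into such protocols. In Corollary 1, the factor $g(k)$ is instead caused by the domain reduction, and it disappears with one more value per domain.

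***Parameterized Systems with Data.*** Decidability and complexity results are known for broadcast networks with registers [16] and for register machines with shared memory [17]. Blondin and Ladouceur [18] introduced population protocols with unordered data. Van Bergerem et al. [19] show that exponentially many data values can be needed to expose an ill-specified protocol. These results do not measure the trade-off between values and processes studied here.

***Combinatorial Tools.*** Uniform families of permutations, and their links to finite geometry and orthogonal arrays, are well studied [6, 8]. Our consistent families resemble the locally consistent distributions of Sherali and Adams [20], with the common denominator as the quantity to minimize. The maximal order of a permutation also appears, for a different reason, in pumping bounds for register automata [21].

## A Proof of Lemma 1

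***Local Transitions.*** If process $i$ does not move in step $t$, its tokens keep their columns. Its copies then have the same states in $\bar q_{t-1}$ and $\bar q_t$.

Suppose that $i$ executes a handler in step $t$, and consider a copy $(i,a)$. The copy is at the same location, and it satisfies the guard because $f_{i,a,t-1}$ is injective. If the handler sends, the copy sends the image of the original payload under $f_{i,a,t-1}$. If the handler receives, suppose that the following holds.

> $(\ast)$ Each used field that originally carried $v$ now carries $f_{i,a,t}(v)$.

This value is defined, because $i$ holds $v$ after the step. A matched token is held both before and after the step, so the two maps agree on it and the match succeeds. The maps also agree on every token that the update keeps or copies between variables. Stored fields are correct by $(\ast)$. Hence the copy reaches $f_{i,a,t}(q_t[i])$.

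***Transition Case Analysis.*** It remains to combine these local transitions into global steps that satisfy $(\ast)$. Fields carrying $\bot$ are unchanged in every case.

1. *Local step.* The copies move one after another. For an input, the environment gives each copy the values required by $(\ast)$.

2. *Rendezvous.* The two partners are both pinned or both free. If they are pinned, each has one copy and all tokens carried are public. Both copies map these tokens by $\kappa$, so $(\ast)$ holds.

   Suppose that the sender $i$ and the receiver $i'$ are free. Let $v_1,\dots,v_s$, with $s\le p$, be the distinct private tokens in the used fields. The tuples $(\mathrm{col}_{i,t-1}(v_l))_l$ and $(\mathrm{col}_{i',t}(v_l))_l$ each consist of distinct columns and have the same sequence of sorts. Since $A$ is $p$-balanced, there is a permutation $\sigma$ of the rows with
   $$
   A[a,\mathrm{col}_{i,t-1}(v_l)]=A[\sigma(a),\mathrm{col}_{i',t}(v_l)]\qquad\text{for all }a\text{ and }l .
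   $$
   Let $(i,a)$ meet $(i',\sigma(a))$, for each row $a$ in turn. Condition $(\ast)$ holds for private tokens by this equation, and for public tokens because both sides use $\kappa$.

3. *Broadcast.* The sender is the environment or a pinned process, which has one copy. All tokens carried are public. One broadcast of their colors satisfies $(\ast)$ for every copy of every receiver. The environment fills any disregarded field arbitrarily.

4. *Consensus.* Copies have the locations of their originals, so the participants are exactly the copies of the original participants. Each decided token $v$ is public and was proposed by some process $i$. Its color $\kappa(v)$ is proposed by $(i,1)$. Deciding these colors satisfies $(\ast)$ for all participants.

5. *Partition.* The winners are pinned and have one copy each. Let these copies win, and let all copies of the losers lose. If there were no losers, the number of participants is unchanged. Otherwise the number of winners equals the cardinality of the event, and it remains correct when more losers are added.

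In every case the resulting state is $\bar q_t$. ∎
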